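# SQUARE-ROOT CONSTRAINTS FOR ALL TASKS IN POMDPS WITH DENSE RANDOM DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an average reward POMDP with $n$ world states, every task is known to have an optimal memoryless policy with at most $n-1$ more nonzero entries than a deterministic policy. We ask how far this can be improved when the transition probabilities are normalized i.i.d. bounded weights and the task is chosen after seeing them. For $m$ actions and any fixed observation model with at most $n$ observations, we show that with high probability the bound drops to $O(\sqrt{nm}+m\log(nm))$, for all tasks at once. When $m$ is at most a small multiple of $n/\log^2 n$, we prove a matching lower bound. There are observation models whose policy polytope has dimension of order $\sqrt{nm}$ and for which, with high probability, every policy is the unique optimum of some task.

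**Keywords:** Partial observability, memoryless policy, task-agnostic prior, random dynamics, lower bound

## 1 INTRODUCTION

A task-agnostic prior for a partially observable Markov decision process (POMDP) is a set of policies that contains an optimizer for every reward function. Priors that limit the supports of memoryless policies were obtained by Montúfar et al. (2015), Montúfar & Rauh (2017) and, in their strongest form, Montúfar et al. (2019). These priors hold for all rewards and also for all dynamics, and the examples attaining them use specially built dynamics. An agent that solves many tasks in one world needs a prior only for that world. We ask how much smaller this prior can be in a typical world.

We consider dense random dynamics, with the observation model fixed beforehand and the reward chosen adversarially afterwards. For a fixed number of actions, the constraints of Montúfar et al. (2019) then hold with the number of compatible states replaced by its square root, up to a constant factor and an additive logarithm. We construct tasks showing that the square root cannot be lowered.

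## 2 DEFINITIONS

Let $W,S,A$ be finite sets of world states, observations and actions, with $n=|W|\ge2$ and $m=|A|\ge2$. Put $L=\log(nm|S|)$. An observation model is a kernel $\beta\colon W\to\Delta_S$, the dynamics is a strictly positive kernel $\alpha\colon W\times A\to\Delta_W$, and a *task* is a function $R\colon W\times A\to\mathbb R$.

A policy $\pi\in\Delta_{S,A}$ induces the world policy $\xi=f_\beta(\pi)$, where $\xi(a|w)=\sum_s\beta(s|w)\pi(a|s)$. With $p^\xi$ the stationary state distribution, its average reward is
$$\mathcal R(\pi)=\mathcal R(\xi)=\sum_{w,a}p^\xi(w)\xi(a|w)R(w,a).$$
Optimality always refers to $\Delta_{S,A}$.

Write $W_s=\operatorname{supp}\beta(s|\cdot)$, assumed nonempty, $W_{S'}=\bigcup_{s\in S'}W_s$, and $k=\max_s|W_s|$. The *excess* of $\pi$ on $S'\subseteq S$ is
$$e_\pi(S')=\sum_{s\in S'}\big(|\operatorname{supp}\pi(\cdot|s)|-1\big).$$
Let $\kappa(\alpha,\beta)$ be the least integer such that every task has an optimal policy with $e_\pi(S)\le\kappa(\alpha,\beta)$.

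Fix a distribution $\nu$ on $(0,K]$ with mean $1$ and variance $\sigma^2>0$. By *random dynamics* we mean
$$\alpha(w'|w,a)=\frac{X(w'|w,a)}{\sum_uX(u|w,a)},\qquad X(w'|w,a)\sim\nu\ \text{ independently}.$$
Let $G$ be the $n\times nm$ matrix with entries $G(w'|w,a)=X(w'|w,a)-1$. The letters $C,c$ denote large and small positive constants that depend only on $\nu$ and may change between occurrences. *With high probability* means with probability at least $1-C/n$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For $l,v\in\mathbb R^{W\times A}$ and $q\in\mathbb R^W$, let
$$v_w=v(w,\cdot),\qquad (q\odot v)_w=q(w)v_w,\qquad (Y_lv)(w)=\langle l_w,v_w\rangle .$$

## 3 CONSTRAINTS UNDER RANDOM DYNAMICS

Our starting point is the following result.

**Theorem 1** (Montúfar et al. 2019, Theorem 2). *For any $\alpha$ and $\beta$, every task has an optimal policy with $e_\pi(S')\le|W_{S'}|-1$ for all nonempty $S'\subseteq S$.*

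The linear order is needed for some dynamics, as copies of an example of Singh et al. (1994) show. Let $W=S\times\{\pm\}$ and $A=\{\pm\}$, and let $\beta$ reveal the first coordinate. With probability $1/2$ the state is resampled uniformly, and otherwise its sign is set to the action. The reward is $1$ if the action differs from the current sign, and $0$ if not. Then $\mathcal R(\pi)$ is the average over $s$ of $\frac14+\pi(+|s)\pi(-|s)$, so $\kappa=n/2$. Our first theorem shows that such dynamics are exceptional.

**Theorem 2.** *Fix any $\beta$ and draw random dynamics. With high probability, every task has an optimal policy with*
$$e_\pi(S')\le C\Big(\min\big\{\sqrt{m|W_{S'}|},\,k\big\}+mL\Big)\qquad\text{for all }S'\subseteq S.$$

Take two actions. If $\beta$ is a strictly positive $n\times n$ matrix, Theorem 1 permits randomization at $n-1$ observations, and Theorem 2 at $O(\sqrt n)$. For the observation model of the example, Theorem 1 excludes no policy, while Theorem 2 leaves $O(\log n)$ randomized observations.

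For the lower bound, let $\lambda(S')$ be the largest diagonal entry of the orthogonal projector onto $\operatorname{span}\{\beta(s|\cdot):s\in S'\}$. It is small when the vectors in this span are spread over many states. For deterministic $\beta$ it equals $1/\min_{s\in S'}|W_s|$.

**Theorem 3.** *Let the vectors $\beta(s|\cdot)$, $s\in S$, be linearly independent. Fix a nonempty $S'\subseteq S$ with $W_{S'}\cap W_{S\setminus S'}=\emptyset$ and*
$$\lambda(S')\,m\,(|S'|+L)\le c .$$
*Draw random dynamics. With high probability, every policy that plays one common action at all observations outside $S'$ is the unique optimal policy of some task. In particular, if $S'=S$, the only task-agnostic prior is $\Delta_{S,A}$ itself.*

**Corollary 4.** *For random dynamics, each of the following bounds holds with high probability.*

1. *Let $m\log^2n\le cn$. Each fixed $\beta$ with $|S|\le n$ has $\kappa\le C\sqrt{nm}$, and some fixed deterministic $\beta$ has $\kappa\ge c\sqrt{nm}$.*
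2. *If $\beta$ is deterministic and $|W_s|=k\ge CmL$ for all $s$, then $c\min\{k,m|S|\}\le\kappa\le C\min\{k,m|S|\}$.*
3. *If $\beta$ is deterministic, $|W_s|=k$ for all $s$, $2\le k\le\log^2n$, $m\le\log n$ and $n\ge C$, then $\kappa\ge c\log n/\log\log n$.*

*Proof.* The upper bounds follow from Theorem 2 and $\kappa\le m|S|$. For the lower bound in part 1, split $W$ into $\lfloor c'\sqrt{n/m}\rfloor$ nearly equal sets $W_s$ and apply Theorem 3 with $S'=S$. For part 2, apply it with $|S'|=\min\{|S|,\lfloor c'k/m\rfloor\}$. Here $c'$ is a small constant. Part 3 is proved in Appendix A. ☐

In the proofs of Theorems 2 and 3, $C$ and $1/c$ are bounded by a fixed power of $2K/\sigma$. This lets us treat $\alpha$ drawn from Lebesgue measure, which corresponds to exponential weights. For $m\le n$, conditioning all weights to be at most $4\log n$ changes probabilities by at most $1/n$ and gives $K/\sigma=O(\log n)$. Both theorems therefore hold for Lebesgue measure when $m\le n$, with $C$ and $1/c$ polylogarithmic in $n$.

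Later work describes the feasible state-action frequencies, critical points and value functions (Müller & Montúfar, 2022; Dressler et al., 2024; Anderson & Montúfar, 2026). To our knowledge it has not lowered the support bounds of Theorem 1. The idea that second-order conditions force sparsity in random problems goes back to Kingman (1988); see also Chen et al. (2013). There the objective is random, whereas our task is adversarial. Our square root comes from comparing the number of free parameters with the number of entries of a symmetric matrix, as in the rank bounds of Barvinok (1995) and Pataki (1998).

## 4 SECOND-ORDER CONDITIONS FOR AVERAGE REWARDS

We use Hoeffding's inequality and the following standard facts. For (P1), (P2) and (P4) see Vershynin (2018, Chapters 2 and 4), and for (P3) see Talagrand (1995).

- **(P1)** A fixed $r\times r'$ submatrix of $G$ has norm at most $C(\sqrt r+\sqrt{r'}+\sqrt y)$ with probability at least $1-2e^{-y}$.
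- **(P2)** A product of two linear forms in a row of $G$, with coefficient vectors $x,x'$, has subexponential norm at most $C|x||x'|$. A sum of independent variables with subexponential norms $b_i$ is within $C\big((y\sum b_i^2)^{1/2}+y\max b_i\big)$ of its mean with probability at least $1-2e^{-y}$.
- **(P3)** If $f$ is convex and $1$-Lipschitz for $\|\cdot\|_F$, then $\Pr(|f(G)-\mathbb Ef(G)|\ge y)\le Ce^{-cy^2}$.
- **(P4)** A subset of a ball of radius $r$ in a normed space of dimension $N$ contains an $\epsilon$-net of size at most $(1+2r/\epsilon)^N$.

**Lemma 5** (Optimal policies of least support). *Let $\pi$ have the fewest nonzero entries among the optimal policies of a task, and let $\xi=f_\beta(\pi)$. Let $\mathcal T$ be the direction space of the smallest face of $\Delta_{S,A}$ containing $\pi$. There is an $l\in\mathbb R^{W\times A}$ such that $Y_l\circ f_\beta$ is injective on $\mathcal T$ and, for $v\in f_\beta(\mathcal T)$ and small $|\epsilon|$,*
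$$\langle Y_lv,p^\xi\rangle=0,\qquad \epsilon\,\langle Y_lv,\,p^{\xi+\epsilon v}-p^\xi\rangle\le0. \tag{1}$$

*Proof.* Let $l(w,a)=R(w,a)+\sum_{w'}\alpha(w'|w,a)u(w')$, where $u$ solves the Poisson equation $\langle l_w,\xi_w\rangle=\mathcal R(\xi)+u(w)$. Averaging against $p^{\xi'}$ gives the performance difference formula (see Cao, 2007),
$$\mathcal R(\xi')-\mathcal R(\xi)=\langle Y_l(\xi'-\xi),\,p^{\xi'}\rangle .$$
Optimality gives $\epsilon\langle Y_lv,p^{\xi+\epsilon v}\rangle\le0$ for small $\epsilon$ of both signs, which implies (1).

If $Y_lf_\beta(\tau)=0$ for some nonzero $\tau\in\mathcal T$, the reward is constant along $\pi+\epsilon\tau$. Following this line to the boundary of the face yields an optimal policy of smaller support, a contradiction. ☐

The last step is the improvement cone argument behind Theorem 1. Our gain comes from the inequality in (1), for which we need to know how $p^\xi$ responds to $\xi$. Put $q^\xi=np^\xi$ and $t=\lceil\log m\rceil$. Note that $t\le\min\{m,2L\}$.

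**Lemma 6** (Response of the stationary distribution). *There is a constant $C_1$ such that, if $mL\le cn$, the following holds with high probability for all world policies $\xi,\xi'$. For $q=q^\xi$ there is a partition of $W$ into sets $T_j$ with*
$$|T_j|\le t,\qquad \sum_j\max_{w\in T_j}(q(w)-1)^2\le C_1. \tag{2}$$
*Moreover, there is a matrix $E=E(\xi,\xi')$, continuous in $\xi'$, with $\|E\|\le C_1\sqrt{mL}$ and*
$$\langle y,\,p^{\xi'}-p^\xi\rangle=n^{-2}\big\langle y,\,(G+E)\big(q\odot(\xi'-\xi)\big)\big\rangle\qquad\text{for all }y\perp q. \tag{3}$$

*Proof.* Let $\bar g=G^\top\mathbf 1/n$, $\Psi=\operatorname{diag}(1/(1+\bar g))$ and $\Gamma=(G-\mathbf 1\bar g^\top)\Psi$. Then $n\alpha=1+\Gamma$ entrywise. Let $\Xi$ be the linear map $y\mapsto y\odot\xi$. By Hoeffding's inequality and (P1), with high probability
$$|\bar g|_\infty\le C\sqrt{L/n}\le\tfrac12,\qquad\|G\|\le C\sqrt{nm},\qquad\|G\Xi\|\le C\sqrt{nt},$$
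where the last bound holds for all $m^n$ deterministic $\xi$.

Passing from $G$ to $\Gamma$ projects the columns onto $\mathbf 1^\perp$ and rescales them by at most $2$. Hence $\|\Gamma\|\le C\sqrt{nm}$ and $\|\Gamma\Xi\|\le C\sqrt{nt}$. By convexity the latter bound holds for all $\xi$. So $Z_\xi=(I-\Gamma\Xi/n)^{-1}$ exists and $\|Z_\xi-I\|\le C\sqrt{t/n}$. Stationarity reads $q^\xi=\mathbf 1+\Gamma\Xi q^\xi/n$, and therefore
$$q^\xi=Z_\xi\mathbf 1,\qquad q^{\xi'}-q^\xi=\tfrac1nZ_{\xi'}\Gamma\big(q^\xi\odot(\xi'-\xi)\big).$$

The vector $h=q-\mathbf 1$ satisfies $|h|^2\le Ct$. Also $|h|_\infty\le2K$, because $0<q\le\max n\alpha\le2K$. As in Candès et al. (2006), sort the states by decreasing $|h(w)|$ and cut the list into groups of $t$. The sum in (2) is then at most $|h|_\infty^2+|h|^2/t\le C$.

Finally, $Z_{\xi'}\Gamma=G+E-q\bar g^\top\Psi$, where
$$E=(Z_{\xi'}-I)\Gamma+G(\Psi-I)+h\bar g^\top\Psi. \tag{4}$$
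This gives (3). Since $|\bar g|\le\|G\|/\sqrt n\le C\sqrt m$, each term of (4) has norm at most $C\sqrt{mL}$. ☐

## 5 DIRECTIONS OF ASCENT ON LARGE FACES

For a subspace $V\subseteq\mathbb R^{W\times A}$ let
$$N(V)=\sum_w\dim\{v_w:v\in V\}.$$
This counts the parameters of $l$ that affect $Y_l$ on $V$. The next lemma shows that far fewer than $(\dim V)^2$ parameters cannot make the second derivative of the reward negative semidefinite.

**Lemma 7** (Directions of ascent). *Fix $V$ of dimension $d\le n$ with $d\ge C(\sqrt{N(V)}+mL)$. The following holds with probability at least $1-e^{-cd^2}$. For every $l$ with $Y_l$ injective on $V$, every $q$ satisfying (2), and every $E$ with $\|E\|\le C_1\sqrt{mL}$, there is a $v\in V$ with*
$$\langle Y_lv,\,(G+E)(q\odot v)\rangle>0 .$$

*Proof.* Let $P\colon\mathbb R^d\to V$ be an isometry, and let $F_w\subseteq\mathbb R^d$ be the span of the rows $(w,a)$, $a\in A$, of $P$. Then $N=N(V)=\sum_w\dim F_w$, and row $w$ of $Y=Y_lP$ lies in $F_w$. For a $d\times d$ matrix $B$, let $\mathcal U(B)$ be the space of $n\times d$ matrices whose row $w$ lies in $B^\top F_w$ for each $w$. Its dimension is at most $N$.

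The matrix $Y$ may be arbitrarily ill conditioned. We handle this with the finite set $\mathcal B$ of coordinate changes from Proposition 9 below. To measure positivity, define
$$\varphi(M)=\max\{\langle M,Q\rangle:Q\succeq0,\ \|Q\|_F\le1\}.$$
This is the Frobenius norm of the positive part of $(M+M^\top)/2$. It is convex and $1$-Lipschitz, and $\varphi(M)>0$ exactly when $x^\top Mx>0$ for some $x$.

*Step 1: uniform estimates.* Let $\delta\in(0,1)$ be a constant chosen below. Let $\Pi_T$ be the coordinate projector onto $T\times A$, where $|T|\le t$. Fix $B_0\in\mathcal B$, $M\in\{PB_0,\Pi_T\}$, and $U\in\mathcal U(B_0)$ with $\|U\|\le2$. The function $G\mapsto\|U^\top GM\|_F$ is convex and $4$-Lipschitz, and its mean is at most $2\sigma\sqrt d\,\|M\|_F$.

Apply (P3) with deviation $\delta d$ on a $1$-net, in operator norm, of these $U$. The supremum of a seminorm over the ball is at most twice its maximum on this net. So for all $B_0$, $T$ and $U$ as above,
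$$\|U^\top GPB_0\|_F\le C_2d,\qquad\|U^\top G\Pi_T\|_F\le C\sqrt{dmL}+2\delta d, \tag{5}$$
with constants independent of $\delta$.

Suppose also that $\|U\|_F,\|B_0\|_F\ge\sqrt d/5$. Proposition 8 below gives $\mathbb E\varphi(U^\top GPB_0)\ge c_2d$ for a constant $c_2$. Take $\delta\le c_2/4$ and apply (P3) with deviation $\delta d$ on a $c_2/(2C_2)$-net of these $U$. The first bound in (5) extends the result from the net to all of them:
$$\varphi(U^\top GPB_0)\ge c_2d/2. \tag{6}$$

By (P4) and the bound on $|\mathcal B|$, we have used at most $e^{C(N+dmL)}$ events. Each fails with probability at most $Ce^{-c\delta^2d^2}$.

*Step 2: an arbitrary $l$.* Assume (5) and (6), and let $l,q,E$ be given. Take $U=\rho YB$, $B$, $U_0$ and $B_0$ from Proposition 9. Write $Dv=q\odot v$ and
$$M=U^\top(G+E)DPB.$$
Since $\|(G+E)D\|\le Cn\sqrt m$, replacing $U,B$ by $U_0,B_0$ changes $M$ by at most $C$ in Frobenius norm. The resulting matrix is
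$$U_0^\top GPB_0+U_0^\top G(D-I)PB_0+U_0^\top EDPB_0 .$$
The third term has Frobenius norm at most $C\sqrt{dmL}$. For the second, (2) gives
$$\|U_0^\top G(D-I)\|_F^2\le C_1\max_{|T|\le t}\|U_0^\top G\Pi_T\|_F^2.$$
By (5) and (6),
$$\varphi(M)\ge c_2d/2-C\big(\delta d+\sqrt{dmL}+1\big).$$

Choose $\delta$ small, and then choose the constant in the hypothesis large. Then $\varphi(M)>0$, and Step 1 fails with probability at most $e^{-cd^2}$. If $x^\top Mx>0$, then $v=PBx$ is the required vector. ☐

**Proposition 8** (Mean positive part). *For fixed $U\in\mathbb R^{n\times d}$ and $M\in\mathbb R^{nm\times d}$, we have $\mathbb E\varphi(U^\top GM)\ge c\|U\|_F\|M\|_F$.*

*Proof.* An entry $g$ of $G$ has $\mathbb Eg_+=\mathbb Eg_-\ge b:=\sigma^2/(2K)$. We claim that $\mathbb E\psi(g)\ge\frac12(\psi(b)+\psi(-b))$ for every convex $\psi$. Subtracting an affine function, we may assume $\psi\ge0=\psi(0)$. Then Jensen's inequality gives
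$$\mathbb E\psi(g)=\mathbb E\psi(g_+)+\mathbb E\psi(-g_-)\ge\psi(b)+\psi(-b),$$
and the claim follows.

Applying the claim to one entry at a time, we get $\mathbb E\varphi(U^\top GM)\ge b\,\mathbb E\varphi(U^\top\Omega M)$, where $\Omega$ has independent uniform signs. Let $Q$ be the symmetric part of $U^\top\Omega M$. By symmetry and the Khintchine–Kahane inequality,
$$2\,\mathbb E\varphi(Q)\ge\mathbb E\|Q\|_F\ge c\,(\mathbb E\|Q\|_F^2)^{1/2}.$$
The symmetric part of $xy^\top$ has squared Frobenius norm at least $|x|^2|y|^2/2$. Summing over the rows $x$ of $U$ and $y$ of $M$ gives $\mathbb E\|Q\|_F^2\ge\|U\|_F^2\|M\|_F^2/2$. ☐

**Proposition 9** (Few changes of coordinates suffice). *Let $d\le n$, let $F_w\subseteq\mathbb R^d$, $w\in W$, be subspaces of dimension at most $m$, and let $\eta=1/(100n^2m)$. There is a set $\mathcal B$ of at most $e^{CdmL}$ matrices, each of norm at most $1$, with the following property. For every $Y\in\mathcal U(I)$ of rank $d$ there are $\rho>0$, a matrix $B$, a $B_0\in\mathcal B$ and a $U_0\in\mathcal U(B_0)$ such that, with $U=\rho YB$,*
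$$\|B\|,\|U\|,\|U_0\|\le2,\qquad\|B-B_0\|_F,\ \|U-U_0\|_F\le\eta\sqrt d,\qquad\|B_0\|_F,\|U_0\|_F\ge\sqrt d/5 .$$

*Proof.* For $J\subseteq W$ with $|J|\le4d$ and $\theta\in\prod_{w\in J}F_w$, let
$$\Sigma(\theta)=I+\sum_{w\in J}\theta_w\theta_w^\top.$$
Factor $\Sigma^{-1}=\Lambda\Theta\Lambda^\top$, with $\Lambda$ unit lower triangular and $\Theta$ diagonal, and put $B(\theta)=\Lambda\Theta^{1/2}$. Then $B^\top\Sigma B=I$ and $\|B\|\le1$. If the columns of $M_w$ form a basis of $F_w$, the orthogonal projector onto $B^\top F_w$ is
$$Q_w(\theta)=B^\top M_w(M_w^\top\Sigma^{-1}M_w)^{-1}M_w^\top B .$$

The entries of $\Lambda$ and $\Theta$ are ratios of minors of $\Sigma^{-1}$. Hence each entry of $B$ and of the $Q_w$ has the form $r_1\sqrt{r_2}\in[-1,1]$. Here $r_1$ and $r_2>0$ are rational functions of $\theta$, of degree $(nm)^{O(1)}$, with nowhere vanishing denominators. The entry is determined to within $\eta/d$ by the signs of $r_1$ and of $r_1^2r_2-(j\eta/d)^2$ for $0\le j\le d/\eta$.

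Multiplying by squared denominators turns these into the signs of $(nm)^{O(1)}$ polynomials of degree $(nm)^{O(1)}$ in at most $4dm$ variables. Any $r$ real polynomials of degree at most $D$ in $p$ variables realize at most $(CrD)^p$ sign vectors (Warren, 1968; Pollack & Roy, 1993). Choose one $\theta_0$ for each $J$ and each realized sign vector, and let $\mathcal B$ consist of the matrices $B(\theta_0)$. Then $|\mathcal B|\le e^{CdmL}$, and every $\theta$ has a representative $\theta_0$ with
$$\|B(\theta)-B(\theta_0)\|_F\le\eta,\qquad\|Q_w(\theta)-Q_w(\theta_0)\|\le\eta\quad\text{for all }w .$$

Now let $Y$ be given. Since it has rank $d$, we can choose $\rho>0$ such that $O=\rho^2Y^\top Y$ satisfies $\operatorname{tr}(I+O)^{-1}=d/2$. Then also $\operatorname{tr}\big(O(I+O)^{-1}\big)=d/2$.

By Batson et al. (2012, Theorem 3.1), any positive definite sum $O=\sum_wy_wy_w^\top$ in $\mathbb R^d$ admits nonnegative weights $s_w$, at most $4d$ of them nonzero, with $O\preceq\sum_ws_wy_wy_w^\top\preceq9O$. Applied to the rows of $\rho Y$, this gives a $\theta$ with
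$$I+O\preceq\Sigma(\theta)\preceq9(I+O).$$
Put $B=B(\theta)$ and $U=\rho YB$. Then $U^\top U\preceq B^\top\Sigma B=I$, and
$$\|B\|_F^2=\operatorname{tr}\Sigma^{-1}\ge d/18,\qquad\|U\|_F^2=\operatorname{tr}(O\Sigma^{-1})\ge d/18.$$

Let $B_0=B(\theta_0)$, and obtain $U_0$ by applying $Q_w(\theta_0)$ to row $w$ of $U$. That row is fixed by $Q_w(\theta)$, so $\|U-U_0\|_F\le\eta\|U\|_F\le\eta\sqrt d$. The remaining bounds follow from the triangle inequality. ☐

We can now derive Theorem 2. If $mL>cn$, it follows from Theorem 1, so assume $mL\le cn$. At most $(|S|m^2)^d\le e^{2dL}$ subspaces have a basis consisting of $d$ vectors of the form $\beta(s|\cdot)\otimes(\delta_a-\delta_b)$. Enlarge the constant in the hypothesis of Lemma 7 and take a union bound. With high probability, the conclusion of Lemma 7 holds for all such subspaces that meet its hypothesis, and the conclusion of Lemma 6 holds too.

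Take any task, let $\pi$ and $l$ be as in Lemma 5, and let $S'\subseteq S$. Let $V$ be the image under $f_\beta$ of the directions in $\mathcal T$ supported on $S'$. By Lemma 5, $Y_l$ is injective on $V$ and $d=\dim V=e_\pi(S')\le n$. The space $V$ has a basis of the above form. Each basis vector involves at most $k$ states, all in $W_{S'}$, so
$$N(V)\le\min\{kd,\,m|W_{S'}|\}.$$

Substitute (3) into (1), divide by $\epsilon^2$, and let $\epsilon\to0$. This gives
$$\langle Y_lv,\,(G+E(\xi,\xi))(q^\xi\odot v)\rangle\le0\qquad\text{for all }v\in V.$$
Thus $V$ cannot meet the hypothesis of Lemma 7, and $d<C(\sqrt{N(V)}+mL)$. Since $d<C(\sqrt{kd}+mL)$ implies $d\le C'(k+mL)$, both bounds of Theorem 2 follow.

## 6 TASKS WITH A PRESCRIBED OPTIMAL POLICY

Assume the hypotheses of Theorem 3. Let $H$ be the projector defining $\lambda=\lambda(S')$, with rows $H_w$, and put
$$V=\operatorname{span}\{\beta(s|\cdot)\otimes(\delta_a-\delta_b):s\in S',\ a,b\in A\},\qquad x=m(|S'|+L),\qquad\varepsilon=\sqrt{\lambda x}.$$
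The hypothesis makes $\varepsilon$ as small a constant as we wish. Since $\lambda\ge1/n$, it also gives $mL\le cn$, so Lemma 6 applies. For $v\in V$, each $v(\cdot,a)$ is fixed by $H$. As $|H_w|^2=H(w,w)\le\lambda$, it follows that
$$|v_w|\le\sqrt\lambda\,|v|. \tag{7}$$

Define
$$g(w,a)=\sum_uH(w,u)\,G(w|u,a).$$
This measures how strongly action $a$, played in states that look like $w$, leads into $w$. Our tasks charge this amount as a cost, so that playing an action more often makes it more expensive.

**Lemma 10** (Negative feedback). *With high probability, every world policy $\xi$ admits a task with $\mathcal R(\xi+v)<\mathcal R(\xi)$ for all nonzero $v\in V$ such that $\xi+v$ is a world policy.*

*Proof.* Assume the conclusions of Lemma 6 and of Proposition 11 below. Let $q=q^\xi=\mathbf 1+h$ and $v\in V$. By (2) and the Cauchy–Schwarz inequality,
$$q\odot v=v+\sum_j\Pi_{T_j}(h\odot v),\qquad\sum_j|\Pi_{T_j}(h\odot v)|\le C|v| .$$
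Hence (8)–(10) also hold for $v'=q\odot v$, with $C|v|$ in place of $|v'|$.

For $z\in V$, (7) and $|h|^2\le Ct$ give
$$|\langle z,q\odot v\rangle-\langle z,v\rangle|\le\sqrt\lambda\,|h||z||v|\le C\varepsilon|z||v| .$$
So the form $\langle z,q\odot v\rangle$ is close to the inner product on $V$. There is therefore a $z\in V$ with $\langle z,q\odot v\rangle=\langle g,q\odot v\rangle$ for all $v\in V$. By (10), $|z|\le C\varepsilon\le1$. Put
$$l=z-g,\qquad R(w,a)=l(w,a)-\langle l_w,\xi_w\rangle .$$

Then $\mathcal R(\xi+v)=\langle Y_lv,p^{\xi+v}\rangle$, and in particular $\mathcal R(\xi)=0$. The choice of $z$ gives $Y_lv\perp q$. By (7) and (11), $|Y_lv|\le C\sqrt\lambda|v|$. Now (3), (8) and (9) yield
$$
\begin{aligned}
n^2\mathcal R(\xi+v)&=-\langle Y_gv,G(q\odot v)\rangle+\langle Y_zv,G(q\odot v)\rangle+\langle Y_lv,E(q\odot v)\rangle\\
&\le\big(-\sigma^2+C\varepsilon+C\sqrt{\lambda mL}\big)|v|^2 .
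\end{aligned}
$$
Since $\sqrt{\lambda mL}\le\varepsilon$, this is negative for $v\ne0$ when $\varepsilon$ is small. ☐

**Proposition 11** (Concentration of the feedback). *With high probability, the following bounds hold for all $v,z\in V$ and all $v'$ that lie in $V$ or are supported on a set $T\times A$ with $|T|\le t$:*
$$|\langle Y_gv,Gv'\rangle-\sigma^2\langle v,v'\rangle|\le C\varepsilon|v||v'|, \tag{8}$$
$$|\langle Y_zv,Gv'\rangle|\le C\varepsilon|z||v||v'|, \tag{9}$$
$$|\langle g,v'\rangle|\le C\varepsilon|v'|, \tag{10}$$
$$|Y_gv|\le C\sqrt\lambda\,|v|. \tag{11}$$

*Proof.* Fix unit vectors $v,z,v'$, and let $y$ be a large constant multiple of $x$. With $G_w$ denoting row $w$ of $G$, we have
$$(Y_gv)(w)=\langle G_w,H_w\otimes v_w\rangle,\qquad|H_w\otimes v_w|\le\sqrt\lambda|v_w|\le\lambda.$$

Thus $\langle Y_gv,Gv'\rangle=\sum_w\langle G_w,H_w\otimes v_w\rangle\langle G_w,v'\rangle$ is a sum of independent terms. Its mean is
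$$\sigma^2\sum_{w,u,a}H(w,u)v(w,a)v'(u,a)=\sigma^2\langle v,v'\rangle .$$
By (P2), the deviation is at most $C(\sqrt{\lambda y}+\lambda y)\le C\varepsilon$. This is (8).

The expressions in (9) and (10) are linear in $G$, with coefficient vectors of norm at most $\sqrt\lambda$. Hoeffding's inequality bounds them by $C\sqrt{\lambda y}$. Finally, $|Y_gv|$ is convex and $\lambda$-Lipschitz in $G$, with mean at most $\sigma\sqrt\lambda$. By (P3) it is at most $\sigma\sqrt\lambda+C\lambda\sqrt y\le C\sqrt\lambda$.

Each of these bounds fails with probability at most $Ce^{-y}$. Each left side is a seminorm in each of its at most three arguments. Its supremum over unit vectors is therefore at most twice its maximum over $\frac16$-nets. All the spaces involved have dimension $O(x)$, and there are $e^{O(x)}$ sets $T$. A union bound leaves a failure probability of at most $Ce^{-x}\le C/n$. ☐

Lemma 10 gives uniqueness within a face. A penalty extends it to the whole polytope.

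**Lemma 12** (Exact penalties). *Let $A_s\subseteq A$ be nonempty sets with $A_s=A_{s'}$ whenever $W_s\cap W_{s'}\ne\emptyset$. Let $\Phi$ be the face of policies with $\operatorname{supp}\pi(\cdot|s)\subseteq A_s$ for all $s$. If $\pi^*$ is the unique maximizer over $\Phi$ for some task, then it is the unique optimal policy of another task.*

*Proof.* Subtract $M>0$ from $R(w,a)$ whenever $w\in W_s$ and $a\notin A_s$ for some $s$. The average reward on $\Phi$ is unchanged. Let $r(\pi)=\sum_s\sum_{a\notin A_s}\pi(a|s)$. Since $p^\xi\ge\min\alpha>0$, the penalty lowers $\mathcal R(\pi)$ by at least $Mb\,r(\pi)$, for some $b>0$ independent of $\pi$ and $M$.

The policy $\pi$ is within $\ell_1$ distance $2r(\pi)$ of $\Phi$. The original average reward is smooth on the compact policy polytope, and hence Lipschitz. For large $M$, every policy outside $\Phi$ is therefore strictly worse than some policy in $\Phi$. ☐

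To obtain Theorem 3, let $\pi^*$ play $a_0$ outside $S'$. Take $A_s=A$ on $S'$ and $A_s=\{a_0\}$ elsewhere. Every other policy $\pi\in\Phi$ has $f_\beta(\pi)-f_\beta(\pi^*)\in V$, and this difference is nonzero because $f_\beta$ is injective. Lemma 10 makes $\pi^*$ the unique maximizer over $\Phi$, and Lemma 12 makes it the unique optimal policy.

## 7 DISCUSSION

For dense random dynamics and $m\le cn/\log^2n$, the randomization needed to serve all tasks has order $\sqrt{nm}$ in the worst case over observation models with $|S|\le n$. For deterministic observations with equally sized classes, and $m$ in the same range, the two theorems locate a threshold at $|S|$ of order $\sqrt{n/m}$. Well below it, no policy can be discarded. Well above it, faces whose dimension is a small fraction of $\dim\Delta_{S,A}$ serve every task.

Some gaps remain. For fixed $m$ and equal classes of fixed size $k\ge2$, our bounds on $\kappa$ differ by a factor $\log\log n$. We do not know whether the factor $m$ in the additive term $mL$ is needed. The results concern exact optimality and do not quantify the loss from a prior that is too small. The proofs also use that each transition is spread over many states, so sparse random dynamics would need other methods.

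## A SMALL OBSERVATION CLASSES

We prove part 3 of Corollary 4. Throughout, $n$ is large and $\tilde O$ hides powers of $\log n$.

*Selecting observations.* Fix two actions $0,1$ and two states $w_s^\pm$ in each $W_s$. Put
$$b_s=\mathbf 1_{W_s}\otimes(\delta_1-\delta_0),\qquad M(s,s')=(Gb_{s'})(w_s^+)-(Gb_{s'})(w_s^-),\qquad d=\Big\lfloor\frac{\log n}{20\log\log n}\Big\rfloor .$$
The entries of $M$ depend on disjoint sets of entries of $G$, so they are i.i.d. Each is symmetric, with variance $4k\sigma^2$ and fourth moment at most $Ck^2$. The Paley–Zygmund inequality gives $\Pr(M(s,s')\ge\sigma)\ge c$.

Each entry is also the difference of two i.i.d. variables in $[-2kK,2kK]$. Cut this range into at most $Ckd$ intervals of length at most $\sigma/(4d)$. The two variables fall in the same interval with probability at least $c/(kd)$. Hence $\Pr(|M(s,s')|\le\sigma/(4d))\ge c/(kd)$.

Scan the observations in order until $d$ have been accepted. Accept $s$ if $M(s,s)\ge\sigma$ and $|M(s,s')|,|M(s',s)|\le\sigma/(4d)$ for all previously accepted $s'$. Each trial examines fresh entries and succeeds with probability at least $c(c/(kd))^{2d}\ge n^{-1/2}$. There are $n/k$ observations, so with high probability we obtain a set $S'$ of size $d$. On it,
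$$\tau^\top M\tau\ge\tfrac34\sigma|\tau|^2\qquad\text{for all }\tau\in\mathbb R^{S'}.$$

*Bounding the errors.* Let $\Phi$ be the face with $A_s=\{0,1\}$ on $S'$ and $A_s=\{0\}$ elsewhere. Its world policies play action $0$ at all but $kd\le\log^3n$ states. By Hoeffding's inequality, with high probability all the averages
$$\frac1n\sum_uG(w'|u,0),\qquad\frac1n\sum_uG(w'|u,0)\,G(u|w,a)$$
are $\tilde O(n^{-1/2})$. For the second, omit the term $u=w'$; the remaining terms are independent and centered.

We use the notation and the event from the proof of Lemma 6. The entries of $\Gamma-G$ are $\tilde O(n^{-1/2})$. Hence so are the entries of $\Gamma\Xi\mathbf 1/n$ and $\Gamma\Xi\Gamma/n$, uniformly over $\xi\in f_\beta(\Phi)$. Moreover,
$$\|Z_\xi-I-\Gamma\Xi/n\|=\tilde O(n^{-1}),\qquad\|\Gamma\|=\tilde O(\sqrt n).$$
By $h=(Z_\xi-I)\mathbf 1$ and (4), all entries of $h$ and $E$ are $\tilde O(n^{-1/2})$ for $\xi,\xi'\in f_\beta(\Phi)$.

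*The task.* Let $\pi^*\in\Phi$ be uniform on $\{0,1\}$ at each $s\in S'$, and put $\xi=f_\beta(\pi^*)$ and $q=q^\xi$. Set $l(w_s^\pm,1)=\mp1/q(w_s^\pm)$ for $s\in S'$, and $l=0$ elsewhere. Let $R(w,a)=l(w,a)-\langle l_w,\xi_w\rangle$, so that $\mathcal R(\xi)=0$.

Every other policy in $\Phi$ has world policy $\xi+v$, where $v=\sum_{s\in S'}\tau_sb_s$ and $\tau\ne0$. We have $Y_lv\perp q$. Both $v$ and $Y_lv$ have only $\tilde O(1)$ nonzero entries, so (3) gives
$$n^2\mathcal R(\xi+v)=-\tau^\top M\tau+\tilde O(n^{-1/2})|\tau|^2<0 .$$
By Lemma 12, $\pi^*$ is the unique optimal policy of some task. Its excess is $d$, and therefore $\kappa\ge d$. ☐
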